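# The Sharp Threshold for Sufficient Variable Selection with Unknown Link and Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse sufficient dimension reduction (SDR) seeks the variables that enter a regression, the number of linear combinations through which they act, and the subspace spanned by these combinations, all without a model for the response. In this article, we find the sample size that this task requires for independent Gaussian predictors, including the leading constant. The threshold is an explicit function of the coefficient matrix and of the Shannon and Fisher information of the link. It holds for every link with finite Fisher information, every fixed structural dimension, and every coefficient matrix with at most $p^{1-c}$ nonzero rows. Above the threshold, one procedure recovers all three targets without knowing the link, the dimension, the sparsity or the signal strength. Below it, even an oracle that knows the link and the coefficients, up to a relabeling of the predictors, fails with probability tending to one. No coverage condition is needed. The positive result extends to any known well-conditioned covariance without an irrepresentable condition.

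**Keywords:** Central subspace, exact support recovery, Fisher information, phase transition.

## 1 Introduction

Sufficient dimension reduction studies the regression of a response $Y\in\mathbb R$ on a predictor $X\in\mathbb R^p$ through a few linear combinations. Its target is the central subspace (Cook, 1998), the smallest subspace $\mathrm{span}(\beta)$, $\beta\in\mathbb R^{p\times d}$, such that
$$Y\perp\!\!\!\perp X\mid \beta^\top X. \tag{1}$$
We call the conditional law of $Y$ given $\beta^\top X$ the link. When $p$ is large, one also wants the set $\mathcal A$ of nonzero rows of $\beta$, whose size we denote by $s$. Finding it is known as sufficient variable selection (Yin and Hilafu, 2015).

Zeng, Mai and Zhang (2024) introduced a convex program, SEAS, that estimates $\mathcal A$, $d$ and $\mathrm{span}(\beta)$ together. It builds on first-order methods such as sliced inverse regression (SIR; Li, 1991), so it reaches the central subspace only under a coverage condition. Its guarantee of exact variable selection also uses an irrepresentable condition. This leaves open how many observations the task itself needs, and how many of them are spent on not knowing the model. We answer both questions.

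First, we obtain an exact threshold. For $X\sim N(0,I_p)$ and orthonormal $\beta$, it is
$$n^\star=\max\left\{\max_{\emptyset\ne D\subseteq\mathcal A}\frac{|D|\log(ep/|D|)}{I(Y;X_D\mid X_{-D})},\ \ \max_{1\le k\le s}\frac{2(\sqrt{\log p}+\sqrt{\log k})^2}{\lambda_{(k)}}\right\}. \tag{2}$$
Here $\lambda_{(1)}\le\dots\le\lambda_{(s)}$ are the numbers $\beta_j^\top J\beta_j$, $j\in\mathcal A$, and $J$ is the Fisher information matrix of the link. The closest result in SDR is that of Neykov, Lin and Liu (2016). They found the order $s\log(p-s)$ for single-index models with coefficients of size $s^{-1/2}$, under coverage. Formula (2) gives the constant for each individual coefficient matrix, in any fixed dimension and without coverage.

Each term of (2) has precedents in models with a known link. Ratios like the first appear in Malyutov (1978), Jin, Kim and Rao (2011), Aksoylar, Atia and Saligrama (2017), and Scarlett and Cevher (2017). The last of these obtains matching constants in particular regimes of linear, one-bit and group testing models. The same ratio governs approximate recovery in Reeves, Xu and Zadik (2019). The second term has the form of the exact recovery boundary in sequence and linear models (Genovese et al., 2012; Butucea et al., 2018; Ndaoud and Tsybakov, 2020). A maximum of a collective and an individual term also arises in group testing (Coja-Oghlan et al., 2020). To our knowledge, the sharpness of (2) for arbitrary coefficients and polynomial sparsity is new even in linear regression.

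Secondly, not knowing the model costs nothing to first order. Our lower bound allows the statistician to know the link and all coefficient values. Our procedure knows none of these, and it attains the same threshold while also determining $d$ and the subspace.

Finally, the threshold is attained in polynomial time when coverage holds and $n^\star\gg s\log p$. In that regime, a consistent pilot such as SEAS followed by one inverse regression per variable suffices.

### 1.1 Notation

We write $|\cdot|$ for the Euclidean norm or the cardinality, $\|\cdot\|$ for the spectral norm of a matrix, and $\beta_j\in\mathbb R^d$ for row $j$ of $\beta$. The vectors $X_D$ and $X_{-D}$ contain the coordinates inside and outside $D$. Put
$$I_D=I(Y;X_D\mid X_{-D}),\qquad L(r)=r\log(ep/r),\qquad L(0)=0,$$
where $I(\cdot\,;\cdot)$ is mutual information in nats. Standard Gaussian measure is denoted by $\gamma$.

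The grid $\mathbb G_m=2^{-m}\mathbb Z\cap[-m,m]$ cuts $\mathbb R$ into the slices of level $m$. We write $[x]_m$ for the slice containing $x$, coordinatewise for vectors. Limits are taken as $p\to\infty$. Constants $c,C$ may depend on the link and on other fixed quantities.

## 2 Method

### 2.1 Review of inverse regression

We observe $n$ independent copies of $(X,Y)$ and assume the following throughout.

**(A1)** $X\sim N(0,\Sigma)$, where $\Sigma$ is known and has eigenvalues in $[C_0^{-1},C_0]$. Moreover $s\le p^{1-c_0}$. Here $C_0$ and $c_0>0$ are fixed.

**(A2)** Relation (1) holds with $\beta^\top\Sigma\beta=I_d$. With $Z=\beta^\top X$, the law of $(Y,Z)$ is fixed, $d\ge1$, and no proper subspace of $\mathbb R^d$ is sufficient for the regression of $Y$ on $Z$.

The matrix $\beta$ may otherwise vary arbitrarily with $p$. Let $\Omega=\Sigma^{-1}$ and define
$$\xi_j=(\Omega X)_j/\sqrt{\Omega_{jj}},\qquad h_j=\mathrm{Cov}(Z,\xi_j)=\beta_j/\sqrt{\Omega_{jj}}.$$
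The residual $\xi_j$ is standard normal and independent of $X_{-j}$. If $j\notin\mathcal A$, it is independent of $(Y,X_{-j})$.

SIR detects variable $j$ through $E(\xi_j\mid Y)=h_j^\top E(Z\mid Y)$. This can vanish for active variables, as it does when $Y=Z^2+\text{noise}$.

### 2.2 Inverse regression on a leave-one-out reduction

We regress $\xi_j$ on the response together with an approximation of $Z$ that does not use $X_j$. This combines the fitting functions of Cook and Forzani (2008) with the distilled conditional randomization test (Candès et al., 2018; Liu et al., 2022). Augmenting the response by learned directions also underlies Damian, Lee and Bruna (2025).

Let $\mathcal F_m(d')$ be the span of the functions $1\{y\in A\}$ and $1\{y\in A\}P(z)e^{-|z|^2}$ on $\mathbb R\times\mathbb R^{d'}$. Here $A$ is a slice of level $m$ and $P$ is a polynomial of degree at most $m$. This space is invariant under orthogonal transformations of $z$. Define
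$$G(f)=E\{Zf(Y,Z)-\nabla_zf(Y,Z)\},$$
and define an increasing sequence of matrices $J_m$ by
$$h^\top J_mh=\max\{(h^\top G(f))^2:\ f\in\mathcal F_m(d),\ Ef(Y,Z)^2=1\}. \tag{3}$$
Our main theorems concern the following links.

**(A3)** The link has a density $q(y\mid z)$ with respect to a $\sigma$-finite measure, and $\sqrt{q(y\mid\cdot)}$ is locally Lipschitz. The score $\psi=\nabla_z\log q(Y\mid Z)$ has finite information $J=E\psi\psi^\top$.

For example, (A3) covers $Y=g(Z)+\sigma\varepsilon$ with standard normal $\varepsilon$ whenever $g$ is locally Lipschitz and $E|\nabla g(Z)|^2<\infty$. In that case $J=\sigma^{-2}E\{\nabla g\nabla g^\top\}$.

**Lemma 1.** *(i) If $W\in\mathbb R^d$ is linear in $X_{-j}$ and $f\in\mathcal F_m(d)$, then*
$$E\{f(Y,W)\xi_j\}=h_j^\top E\{Zf(Y,W)-\mathrm{Cov}(Z,W)\nabla_zf(Y,W)\}.$$
*(ii) Under (A3), $J_m\to J$, and $J$ is positive definite.*

*(iii) If $Y$ is a function of $Z$ with finitely many values, the smallest eigenvalue of $J_m$ tends to infinity.*

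When $W$ is close to $Z$, this inverse regression therefore extracts the full information $h_j^\top Jh_j$, without estimating the link.

### 2.3 A coordinate-independent measure of sufficiency

Let $\mathcal H_S$ be the space of linear forms in $X_S$, with covariance as inner product. For a subspace $V\subseteq\mathcal H_S$, let $P_V$ be the orthogonal projection and let $\Gamma_V=\mathrm{Cov}\{E(Z\mid V)\}$. In the spirit of the Fourier method of Zhu and Zeng (2006), put
$$\Psi(y,U)=e^{EU^2/2}E[1\{Y\le y\}e^{\mathrm iU}],$$
$$\Delta_S(V)=\sup\{|\Psi(y,U)-\Psi(y,P_VU)|:\ y\in\mathbb G_m,\ U\in\mathcal H_S,\ EU^2\le1\}.$$

**Lemma 2.** *Let $m\to\infty$. The following hold for arbitrary sequences $V\subseteq\mathcal H_S$ and $D\subseteq\mathcal A$.*

*(i) $\Delta_S(V)\le C\|I_d-\Gamma_V\|^{1/2}$.*

*(ii) If $\Gamma_{\mathcal H_S}\to I_d$ and $\Delta_S(V)\to0$, then $\Gamma_V\to I_d$.*

*(iii) If $I_D\to0$, then $\|\beta_D\|_F\to0$.*

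## 3 Estimation procedure

The procedure uses the quantities
$$m=\lceil\log\log\log p\rceil,\qquad n_0=\lceil n/\sqrt{\log p}\rceil,\qquad \tau=(\log p)^{-1/8},\qquad H=m^2\dim\mathcal F_m(m).$$
Note that $H=e^{O(m)}=o(\log p)$.

Let $\widehat I(S)$ be the largest empirical mutual information between $[Y]_m$ and $[b^\top X_S]_m$ over $b\in\mathbb R^{|S|\times m}$, computed from the first $n'=n-n_0$ observations. Maximizing it is a form of maximum mutual information decoding (Csiszár and Körner, 2011). Let $\widehat\Delta_S$ be $\Delta_S$ with $E[1\{Y\le y\}e^{\mathrm iU}]$ replaced by its average over the last $n_0$ observations. Ties are broken by fixed measurable rules.

**Algorithm 1**

1. *Screen.* For $j\in\{0,1,\dots,p\}$ and $1\le\ell\le m$, let $S_{j\ell}$ maximize $n'\widehat I(S)-L(|S|)$ over $S\subseteq\{1,\dots,p\}\setminus\{j\}$ with $|S|\le\ell n/\log p$.

2. *Reduce.* For $1\le d'\le\min(m,|S_{j\ell}|)$, let $W_{j\ell d'}$ be an orthonormal basis of a $d'$-dimensional subspace minimizing $\widehat\Delta_{S_{j\ell}}$.

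3. *Test.* For $j\ge1$, regress the $n$ values of $\xi_j$ on all the functions $f(Y,W_{j\ell d'})$, with $f\in\mathcal F_m(d')$ and $\ell,d'$ as above. Let $T_j$ be the Euclidean norm of the fitted vector. Put
$$\mathcal T=\{j:T_j>\sqrt H+\sqrt{2\log(p\log p)}\}.$$

4. *Select.* With $S=\mathcal T\cup\bigcup_\ell S_{0\ell}$, put
$$\widehat{\mathcal A}=\mathcal T\cup\{j\in S:\widehat\Delta_S(\mathcal H_{S\setminus j})>\tau\}.$$
Let $\widehat V\subseteq\mathcal H_{\widehat{\mathcal A}}$ have the smallest dimension subject to $\widehat\Delta_{\widehat{\mathcal A}}(\widehat V)\le\tau$. Output $\widehat{\mathcal A}$, $\widehat d=\dim\widehat V$, and the coefficient matrix $\widehat\beta$ of a basis of $\widehat V$.

Steps 1 and 3 may each need almost all observations, so splitting the sample between them would lose the constant. Leaving out a variable allows both steps to use the same data.

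## 4 Theory

### 4.1 General results

For a positive definite matrix $M$, let $\lambda_{(k)}(M)$ be the $k$-th smallest of $h_j^\top Mh_j$, $j\in\mathcal A$. Define
$$n_1=\max_{\emptyset\neq D\subseteq\mathcal A}\frac{L(|D|)}{I_D},\qquad n_2(M)=\max_{k\le s}\frac{2(\sqrt{\log p}+\sqrt{\log k})^2}{\lambda_{(k)}(M)},\qquad n^\star=\max\{n_1,n_2(J)\}.$$
This agrees with (2) when $\Sigma=I_p$. We write $\lambda_j=h_j^\top Jh_j$ and fix $\epsilon\in(0,1)$.

**Theorem 1.** *Assume (A1)–(A3) and $n\ge(1+\epsilon)n^\star$. Then Algorithm 1 satisfies*
$$P(\widehat{\mathcal A}=\mathcal A,\ \widehat d=d)\to1,$$
*and the projections onto $\mathrm{span}(\widehat\beta)$ and $\mathrm{span}(\beta)$ differ by $o_P(1)$ in Frobenius norm.*

For a permutation $\pi$ of $\{1,\dots,p\}$, let $P_\pi$ be the model in which row $j$ of $\beta$ is moved to position $\pi(j)$.

**Theorem 2.** *Assume (A1)–(A3), $\Sigma=I_p$ and $n\le(1-\epsilon)n^\star$. Then every selector $\widetilde{\mathcal A}$, even one that depends on the link and on $\beta$, satisfies*
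$$\frac1{p!}\sum_\pi P_\pi\{\widetilde{\mathcal A}=\pi(\mathcal A)\}\to0.$$

In particular, a selector that treats the predictors symmetrically fails at $\beta$ itself. The two terms of $n^\star$ describe different obstacles. Below $n_1$, some group of variables carries too little information to specify its location. Below $n_2(J)$, the best-fitting inactive variable can displace an active one.

### 4.2 Noiseless labels, equal coefficients, and a SEAS pilot

Noiseless classification violates (A3). For coefficients of comparable size, the second obstacle then disappears, however irregular the decision regions are. Below, $\alpha\in(0,1)$ is an arbitrarily small constant.

**Corollary 1.** *Assume (A1), (A2) and $\Sigma=I_p$. Let $Y$ be a measurable function of $Z$ with finitely many values, and let $\min_{j\in\mathcal A}|\beta_j|^2\ge c/s$.*

*(i) If $n\le(1-\epsilon)n_1$, the conclusion of Theorem 2 holds.*

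*(ii) If $(1-\alpha)n\ge(1+\epsilon)n_1$, the conclusion of Theorem 1 holds when Step 3 uses a fraction $\alpha$ of the sample and the other steps use the rest.*

**Corollary 2.** *Let $\Sigma=I_p$, $d=1$, $|\beta_j|=s^{-1/2}$ on $\mathcal A$, and $\log s/\log p\to\vartheta\in[0,1)$. Under (A2) and (A3),*
$$n^\star\sim s\log p\cdot\max\left\{\frac{1-\vartheta}{I(Y;Z)},\ \frac{2(1+\sqrt\vartheta)^2}{J}\right\}.$$
*For the links of Corollary 1, the same formula with $J=\infty$ gives $n_1$.*

In linear regression with signal-to-noise ratio $\rho$, we have $I(Y;Z)=\frac12\log(1+\rho)$ and $J=\rho$, so either term can dominate. For every balanced noiseless binary label, the threshold is $s\log_2(p/s)$.

**Corollary 3.** *Assume (A1)–(A3), $\log p=o(n)$, and the coverage condition $\mathrm{Cov}\{E(Z\mid Y)\}\succ0$. Let $\widetilde\beta$ be computed from a fraction $\alpha$ of the sample, with $\widetilde\beta^\top\Sigma\widetilde\beta=I$ and with a span that is consistent for $\mathrm{span}(\beta)$. Run only Step 3 on the remaining data, using the single reduction $\widetilde\beta^\top X-\widetilde\beta_jX_j$ for variable $j$. If $(1-\alpha)n\ge(1+\epsilon)n_2(J)$, then $P(\mathcal T=\mathcal A)\to1$.*

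Corollary 3 of Zeng, Mai and Zhang (2024) supplies such a pilot when $s\to\infty$, $s\log p=o(n)$, and their slices give coverage. With their tuning, the resulting procedure runs in polynomial time.

## 5 Discussion

For independent Gaussian predictors, model-free selection of the variables and the dimension needs asymptotically as many observations as locating known coefficients under a known link. The threshold concerns this joint task. The dimension alone may be easier to determine.

The results have three limitations. They are asymptotic for a fixed link, and we make no claim about moderate samples. For correlated predictors, Theorem 1 requires $\Sigma$, and we do not claim that its constant is sharp; see Sutherland (2026) for the obstacles posed by unrestricted designs. Outside the setting of Corollary 3, Algorithm 1 uses exhaustive search. The statistical query bounds of Chen et al. (2026) suggest that no efficient procedure attains $n^\star$ for all links.

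## References

Aksoylar, C., Atia, G. and Saligrama, V. (2017). Sparse signal processing with linear and nonlinear observations: a unified Shannon-theoretic approach. *IEEE Trans. Inform. Theory*, 63.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Butucea, C., Ndaoud, M., Stepanova, N. and Tsybakov, A. (2018). Variable selection with Hamming loss. *Ann. Statist.*, 46.

Candès, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: model-X knockoffs for high dimensional controlled variable selection. *J. R. Stat. Soc. B*, 80.

Chen, S., Wu, B., Lu, M., Yang, Z. and Wang, T. (2026). Can neural networks achieve optimal computational-statistical tradeoff? An analysis on single-index model. arXiv:2606.15219.

Coja-Oghlan, A., Gebhard, O., Hahn-Klimroth, M. and Loick, P. (2020). Information-theoretic and algorithmic thresholds for group testing. *IEEE Trans. Inform. Theory*, 66.

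Cook, R. D. (1998). *Regression Graphics*. Wiley.

Cook, R. D. and Forzani, L. (2008). Principal fitted components for dimension reduction in regression. *Statist. Sci.*, 23.

Csiszár, I. and Körner, J. (2011). *Information Theory*, 2nd ed. Cambridge University Press.

Damian, A., Lee, J. D. and Bruna, J. (2025). The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500.

Genovese, C., Jin, J., Wasserman, L. and Yao, Z. (2012). A comparison of the lasso and marginal regression. *J. Mach. Learn. Res.*, 13.

Gross, L. (1975). Logarithmic Sobolev inequalities. *Amer. J. Math.*, 97.

Jin, Y., Kim, Y.-H. and Rao, B. (2011). Limits on support recovery of sparse signals via multiple-access communication techniques. *IEEE Trans. Inform. Theory*, 57.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.*, 86.

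Liu, M., Katsevich, E., Janson, L. and Ramdas, A. (2022). Fast and powerful conditional randomization testing via distillation. *Biometrika*, 109.

Malyutov, M. (1978). The separating property of random matrices. *Math. Notes*, 23.

Ndaoud, M. and Tsybakov, A. (2020). Optimal variable selection and adaptive noisy compressed sensing. *IEEE Trans. Inform. Theory*, 66.

Neykov, M., Lin, Q. and Liu, J. S. (2016). Signed support recovery for single index models in high-dimensions. arXiv:1511.02270.

Reeves, G., Xu, J. and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. *Conference on Learning Theory*.

Scarlett, J. and Cevher, V. (2017). Limits on support recovery with probabilistic models: an information-theoretic framework. *IEEE Trans. Inform. Theory*, 63.

Sutherland, D. J. (2026). Conditional independence is not (quite) pointwise testable. arXiv:2609.24221.

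Yin, X. and Hilafu, H. (2015). Sequential sufficient dimension reduction for large p, small n problems. *J. R. Stat. Soc. B*, 77.

Zeng, J., Mai, Q. and Zhang, X. (2024). Subspace estimation with automatic dimension and variable selection in sufficient dimension reduction. *J. Amer. Statist. Assoc.*, 119.

Zhu, Y. and Zeng, P. (2006). Fourier methods for estimating the central subspace and the central mean subspace in regression. *J. Amer. Statist. Assoc.*, 101.

# Supplementary Materials

We use standard concentration inequalities as in Boucheron, Lugosi and Massart (2013). We also use the logarithmic Sobolev inequality (Gross, 1975): if a law $\mu$ has density $g$ relative to $\nu=N(u,I)$, and $\sqrt g$ is locally Lipschitz, then
$$\mathrm{KL}(\mu\|\nu)\le\tfrac12\int|\nabla\log g|^2d\mu.$$

## A Preliminary results

**Proof of Lemma 1.** (i) Given $(Y,Z)$, the predictor is Gaussian. The variable $\xi_j-h_j^\top Z$ has conditional mean zero and conditional covariance $-h_j^\top\mathrm{Cov}(Z,W)$ with $W$. Gaussian integration by parts gives the identity.

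(ii) Integration by parts in $z$ gives $G(f)=E(f\psi)$. Hence $h^\top J_mh$ is the squared norm of the projection of $h^\top\psi$ onto $\mathcal F_m(d)$. The union of these spaces is dense in $L^2$, so $J_m\to J$. If $h^\top Jh=0$ with $h\ne0$, then $q(y\mid\cdot)$ is constant along $h$ for almost every $y$. This contradicts (A2).

(iii) Otherwise, monotonicity and compactness give a unit vector $h$ with $\sup_mh^\top J_mh<\infty$. Let $R$ be a level set of the label and $\phi$ the Gaussian density. Then
$$\Big|\int_R\partial_h(f_0\phi)\,dz\Big|\le C\|f_0\|_{L^2(\gamma)}$$
for all $f_0=P(z)e^{-|z|^2}$. These functions are dense in the Schwartz space, so the weak derivative $\partial_h1_R$ is locally square integrable. Thus $1_R$ has an absolutely continuous version on almost every line parallel to $h$, and is constant on it. This contradicts (A2). ∎

**Proof of Lemma 2.** Put $\Phi_y(a)=e^{|a|^2/2}E[1\{Y\le y\}e^{\mathrm ia^\top Z}]$. These functions are analytic and are uniformly Lipschitz on the unit ball. The part of $U$ orthogonal to $Z$ is independent of $(Y,Z)$, so $\Psi(y,U)=\Phi_y(\mathrm{Cov}(Z,U))$. Part (i) follows from $|\mathrm{Cov}(Z,U-P_VU)|\le\|I_d-\Gamma_V\|^{1/2}$.

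For (ii), take $U=P_{\mathcal H_S}(a^\top Z)$ with $|a|\le1$. This gives
$$|\Phi_y(\Gamma_{\mathcal H_S}a)-\Phi_y(\Gamma_Va)|\le\Delta_S(V),\qquad y\in\mathbb G_m.$$
Every limit point $\Gamma$ of $\Gamma_V$ therefore satisfies $\Phi_y(a)=\Phi_y(\Gamma a)$ for dyadic $y$ and $|a|\le1$. Since $0\preceq\Gamma\preceq I_d$, iteration gives $\Phi_y(a)=\Phi_y(\Pi a)$, where $\Pi$ projects onto $\ker(I_d-\Gamma)$. By analyticity this holds for all $a$. It says that $(I_d-\Pi)Z$ is independent of $(Y,\Pi Z)$. By (A2), $\Pi=I_d$.

For (iii), take $S=\{1,\dots,p\}$ and $V=\mathcal H_{D^c}$. Pinsker's inequality gives $\Delta_S(V)\le C\sqrt{I_D}$. By (ii), $I_d-\Gamma_V=\beta_D^\top\mathrm{Cov}(X_D\mid X_{-D})\beta_D$ tends to zero. Now use (A1). ∎

We record four further facts. Under (A3), the law of $\xi_j$ given $(Y,X_{-j})$ has density
$$g_j(x)\propto q(Y\mid Z-h_j\xi_j+h_jx)$$
relative to $\gamma$. Integration by parts and the logarithmic Sobolev inequality give, for every function $u$ of $(Y,X_{-j})$,
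$$E(\xi_j\mid Y,X_{-j})=E(h_j^\top\psi\mid Y,X_{-j}), \tag{A.1}$$
$$E\,\mathrm{KL}\{g_j\gamma\,\|\,N(u,1)\}\le\tfrac12E(h_j^\top\psi-u)^2. \tag{A.2}$$
Taking $u=0$ gives $I_{\{j\}}\le\lambda_j/2$. The same inequality for the law of $Z$ given $Y$ gives $I(Y;Z)\le\mathrm{tr}(J)/2$.

The other two facts do not need (A3). Fix $m_0$ with $J_{m_0}\succ0$. Let $f_j$ attain (3) at level $m_0$ and $h=h_j$, with $h_j^\top G(f_j)>0$ and with $f_j=0$ on slices of probability zero. By finite dimensionality, the $f_j$ and their first two derivatives in $z$ are uniformly bounded.

Let $W_j$ be linear in $X_{-j}$ with $E|W_j-Z|^2\to0$. Then $h_j=\mathrm{Cov}(Z-W_j,\xi_j)\to0$. Lemma 1(i) and the independence of $\xi_j-h_j^\top Z$ from $(Y,Z)$ show that $F_j=f_j(Y,W_j)$ satisfies
$$E(F_j\xi_j)\sim(h_j^\top J_{m_0}h_j)^{1/2},\qquad EF_j^2\to1,\qquad E(F_j^2\xi_j^2)\to1. \tag{A.3}$$

Finally, let $\Sigma=I_p$ and $\|\beta_D\|_F\to0$. The divergence of a law from $\gamma$ is at least half the squared norm of its mean. Cauchy–Schwarz and (A.3), with $W_j=Z-\beta_D^\top X_D$, then give
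$$I_D\ge\tfrac12\sum_{j\in D}E\{E(X_j\mid Y,X_{-D})^2\}\ge\{\tfrac12-o(1)\}\sum_{j\in D}\beta_j^\top J_{m_0}\beta_j. \tag{A.4}$$

## B Proof of Theorem 1

Let $c_p\to0$ be arbitrary, and let $\mathcal W=\{j\in\mathcal A:|h_j|\le c_p\}$ be the set of weak variables.

Lemmas B.1 and B.2 use only (A1), (A2), $I(Y;Z)<\infty$ and $n\ge(1+\epsilon)n_1$. These imply $n\ge L(s)/I(Y;Z)\ge cs\log p$. We may therefore fix $\ell_0$ with $s\le\ell_0n/\log p$.

**Lemma B.1.** *Uniformly over $j\in\mathcal W\cup\{0\}$, $\|\beta_{\mathcal A\setminus S_{j\ell_0}}\|_F=o_P(1)$.*

**Proof.** For $|S|\le\ell_0n/\log p$, write $D=\mathcal A\setminus S$ and $r=|S\setminus\mathcal A|$. We first show that, with probability tending to one, all such $S$ satisfy
$$n'\widehat I(S)\le n'\{I(Y;Z)-I_D\}+L(r)+o(n). \tag{B.1}$$

Put $\widetilde Y=[Y]_m$. Empirical entropy is at most empirical cross-entropy, so
$$n'\widehat I(S)\le\max_{b,\phi}\sum_{i\le n'}\log\frac{\phi(\widetilde Y_i\mid[b^\top X_{i,S}]_m)}{P(\widetilde Y_i)},$$
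where $\phi$ ranges over conditional frequency tables. There are $e^{O(m^2)}=n^{o(1)}$ cells, and hence $e^{o(n)}$ tables. The cells are determined by $e^{O(m)}$ halfspaces. By Sauer's lemma, the number of cell assignments produced by varying $b$ is at most
$$\exp\{e^{O(m)}n\log\log p/\log p\}=e^{o(n)}.$$

Fix $D$ and condition on the sample values of $X_{-D}$. These determine the possible assignments. For each assignment and table, the product $\prod_i\phi(\widetilde Y_i\mid\cdot)/P(\widetilde Y_i\mid X_{i,-D})$ has conditional mean at most one. There are $e^{o(n)}$ pairs $(D,r)$ and at most $e^{L(r)}$ sets $S$ for each pair. Markov's inequality and a union bound give, simultaneously for all $S$,
$$n'\widehat I(S)\le\sum_{i\le n'}\log\frac{P(\widetilde Y_i\mid X_{i,-D})}{P(\widetilde Y_i)}+L(r)+o(n).$$

Each summand has mean $I(\widetilde Y;X_{-D})\le I(Y;Z)-I_D$. The exponential of its absolute value has mean at most twice the number of slices, so its sub-exponential norm is $O(m)$. By Bernstein's inequality, the sum exceeds its mean by $n/m$ with probability at most $e^{-cn/m^4}$. A union bound over the $2^s\le e^{Cn/\log p}$ sets $D$ proves (B.1).

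Next consider the feasible set $\mathcal A\setminus\{j\}$ and the reduction $Z-\beta_jX_j$, read as $Z$ when $j=0$. At any fixed level $m_1$, its empirical cell frequencies with $[Y]_{m_1}$ converge to the probabilities of $([Y]_{m_1},[Z]_{m_1})$. The convergence is uniform over $j\in\mathcal W\cup\{0\}$ by Hoeffding's inequality. Refining slices increases mutual information, and $I([Y]_{m_1};[Z]_{m_1})\uparrow I(Y;Z)$. Hence $\widehat I(\mathcal A\setminus\{j\})\ge I(Y;Z)-o_P(1)$ uniformly.

The function $L$ is increasing and subadditive, and $L(a+b)\ge L(a)+L(b)-(a+b)\log2$. Comparing the maximizer $S_{j\ell_0}$ with $\mathcal A\setminus\{j\}$ gives
$$n'I_D\le L(s)+L(r)-L(s-|D|+r)+o_P(n)\le L(|D|)+o_P(n)\le\frac{nI_D}{1+\epsilon}+o_P(n).$$
Since $n'/n\to1$, we obtain $I_D=o_P(1)$ uniformly. Lemma 2(iii) completes the proof. ∎

**Lemma B.2.** *(i) With probability tending to one, $\sup_V|\widehat\Delta_S(V)-\Delta_S(V)|\le\tau/2$ for $S=\mathcal A$, for $S=\mathcal A\cup\bigcup_\ell S_{0\ell}$, and for every $S=S_{j\ell_0}$ with $j\in\mathcal A$.*

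*(ii) For $j\in\mathcal W$, an orthogonal transformation $\widehat W_j$ of $W_{j\ell_0d}$ satisfies $E_X|\widehat W_j-Z|^2=o_P(1)$ uniformly, where $E_X$ averages over a new predictor. The coefficients of $\widehat W_j$ depend on the data only through the values of $(Y,X_{-j})$.*

**Proof.** (i) These sets are independent of the last $n_0$ observations and have size $O(m^2n/\log p)$. For fixed $S$ and $y$, symmetrization and contraction bound the expected uniform error in $\Psi$ by $C\sqrt{(|S|+1)/n_0}=o(\tau)$. By bounded differences, the error exceeds $\tau/4$ with probability at most
$$\exp(-cn_0\tau^2)\le\exp\{-c's(\log p)^{1/4}\}.$$
A union bound over $s+2$ sets and $e^{O(m)}$ values of $y$ proves (i).

(ii) For $S=S_{j\ell_0}$, Lemma B.1 gives $\Gamma_{\mathcal H_S}\to I_d$. The projection of the span of $Z$ onto $\mathcal H_S$ then has dimension $d$. Its discrepancy is $o_P(1)$ by Lemma 2(i). By part (i), the same holds for the minimizer $V$ in Step 2, so $\Gamma_V\to I_d$ by Lemma 2(ii).

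Write $W=W_{j\ell_0d}$. The matrix $O=\Gamma_V^{-1/2}\mathrm{Cov}(Z,W)$ is orthogonal, and $E_X|OW-Z|^2=2\,\mathrm{tr}(I_d-\Gamma_V^{1/2})$. Take $\widehat W_j=OW$. ∎

**Lemma B.3.** *Let $J_{m_0}\succ0$ and $n\ge(1+\epsilon')n_2(J_{m_0})$ for fixed $m_0$ and $\epsilon'>0$. For $j\in\mathcal W$, let $W_j$ be a nonrandom linear function of $X_{-j}$, with $\max_jE|W_j-Z|^2\to0$. With probability tending to one, every $j\in\mathcal W$ satisfies*
$$n^{-1/2}\sum_iF_{ij}\xi_{ij}\ge\sqrt{2\log p}+c\sqrt n|h_j|,\qquad n^{-1}\sum_iF_{ij}^2=1+o(1),$$
*where $F_{ij}=f_j(Y_i,W_{ij})$.*

**Proof.** Let $\mu_j^2=nh_j^\top J_{m_0}h_j$, and let $k_j$ be its increasing rank in $\mathcal A$. By hypothesis,
$$\mu_j\ge\sqrt{1+\epsilon'}\,(\sqrt{2\log p}+\sqrt{2\log k_j}).$$
In particular $n|h_j|^2\ge c\log p$, so $\log p=o(n)$ whenever $\mathcal W$ is nonempty. The second claim now follows from (A.3) and Hoeffding's inequality.

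The variables $F_j\xi_j$ have uniformly bounded exponential moments and variance tending to one. Their centered cumulant generating functions are therefore $\{1+o(1)\}\theta^2/2$ as $\theta\to0$. Fix $\eta>0$ with $1+\eta<\sqrt{1+\epsilon'}$, and put
$$x_j=(1+\eta)\sqrt{2\log k_j}+\eta\sqrt{2\log p}.$$
By Chernoff's bound, the normalized sum falls more than $x_j$ below its mean with probability at most $k_j^{-1}p^{-\eta^2/2}$. These probabilities sum to $o(1)$. By (A.3), the mean is $\{1+o(1)\}\mu_j$. The first claim follows because $x_j+\sqrt{2\log p}\le(1+\eta)\mu_j/\sqrt{1+\epsilon'}$. ∎

The next lemma permits reuse of the sample. Let $\mathcal G_j$ be generated by all sample values of $(Y,X_{-j})$.

**Lemma B.4.** *Assume (A3), $s=o(n)$ and $n|h_j|^2\ge c\log p$ for $j\in\mathcal W$. Let $r_j\in\mathbb R^n$ be $\mathcal G_j$-measurable, with uniformly bounded entries and $\max_{j\in\mathcal W}|r_j|=o_P(\sqrt n)$. Then $\sum_ir_{ij}\xi_{ij}=o_P(n|h_j|)$ uniformly over $\mathcal W$.*

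**Proof.** We may suppose $\log p=o(n)$. Choose $\eta\to0$ so slowly that $\log p=o(\eta n)$ and $\max_j|r_j|\le\eta\sqrt n$ with probability tending to one. Replace $r_j$ by zero when its own bound fails, which preserves measurability. We suppress the index $j$.

Put $u_i=E(\xi_i\mid\mathcal G)$. By (A.1), $Eu_i^2\le C|h|^2$. Splitting at $|h|/\sqrt\eta$ gives
$$\Big|\sum_ir_iu_i\Big|\le\sqrt\eta\,n|h|+C\sum_i|u_i|1\{|u_i|>|h|/\sqrt\eta\}.$$
The last sum has mean at most $C\sqrt\eta\,n|h|$ and variance at most $Cn|h|^2$. It exceeds its mean by $(s/n)^{1/4}n|h|$ with probability at most $C/\sqrt{sn}=o(1/s)$.

Given $\mathcal G$, the variables $e_i=\xi_i-u_i$ are independent and centered. For $|x|\le1$,
$$E(e^{xe_i}\mid\mathcal G)\le e^{x^2v_i},\qquad v_i=E(e_i^2e^{|e_i|}\mid\mathcal G).$$
Since $\xi_i$ is marginally Gaussian, the $v_i$ are i.i.d. with bounded fourth moments. Thus $\sum_iv_i^2\le Cn$ except with probability $C/n=o(1/s)$. On that event, $\sum_ir_i^2v_i\le C\eta n$.

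Chernoff's bound with parameter $\sqrt{\log p/(\eta n)}$ gives
$$\Big|\sum_ir_ie_i\Big|\le C\sqrt{\eta n\log p}=o(n|h|),$$
except with conditional probability $2p^{-2}$. A union bound over $j$ completes the proof. ∎

**Proof of Theorem 1.** *Inactive variables.* If $j\notin\mathcal A$, the vector $(\xi_{ij})_i$ is standard Gaussian and independent of the regressors in Step 3. Hence $T_j^2$ is conditionally chi-squared with at most $H$ degrees of freedom. Gaussian concentration gives $P(\mathcal T\not\subseteq\mathcal A)\le1/\log p$.

*Weak variables.* By Lemma 1(ii), fix $m_0$ with $n\ge\sqrt{1+\epsilon}\,n_2(J_{m_0})$. For $j\in\mathcal W$, put
$$W_j=Z-\beta_jX_j,\qquad r_{ij}=f_j(Y_i,W_{ij})-f_j(Y_i,\widehat W_{ij}).$$
The coordinates of $W_j-\widehat W_j$ involve at most $2\ell_0n/\log p$ predictors, and there are $e^{O(n)}$ such supports. The Gaussian spectral norm bound shows that, with probability tending to one, $\sum_iU(X_i)^2\le Cn\,EU^2$ for every linear form $U$ with such a support. Lemma B.2 and the Lipschitz property of $f_j$ therefore give $\max_j|r_j|=o_P(\sqrt n)$.

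By orthogonal invariance, the vector $(F_{ij}-r_{ij})_i$ lies in the regression space of Step 3. Lemmas B.3 and B.4 yield, for all $j\in\mathcal W$,
$$T_j\ge\frac{\sum_i(F_{ij}-r_{ij})\xi_{ij}}{\{\sum_i(F_{ij}-r_{ij})^2\}^{1/2}}\ge(1+c)\sqrt{2\log p}.$$
Thus $\mathcal W\subseteq\mathcal T$ with probability tending to one, for every choice of $c_p\to0$.

*Strong variables.* For any fixed $c>0$, the variables with $|h_j|>c$ have two properties.

- They all belong to $S_{0\ell_0}$ with probability tending to one, by Lemma B.1.
- For large $p$, $\Delta_S(\mathcal H_{S\setminus j})>2\tau$ for every $S\supseteq\mathcal A$. This follows from Lemma 2(ii), since $I_d-\Gamma_{\mathcal H_{S\setminus j}}\succeq h_jh_j^\top$.

By diagonalization, both properties hold with some $c_p\to0$ in place of $c$. Use that sequence to define $\mathcal W$.

*Selection.* With probability tending to one, the set $S$ in Step 4 equals $\mathcal A\cup\bigcup_\ell S_{0\ell}$. For inactive $j\in S$, Lemma 2(i) gives $\Delta_S(\mathcal H_{S\setminus j})=0$. Lemma B.2(i) now gives $\widehat{\mathcal A}=\mathcal A$.

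The span of $Z$ is feasible in the last minimization, so $\widehat d\le d$. Also $\Delta_{\mathcal A}(\widehat V)\le2\tau$, so $\Gamma_{\widehat V}\to I_d$ in probability. This forces $\widehat d=d$. By (A1), it also gives convergence of the Euclidean projections. ∎

## C Proof of Theorem 2

Here $\Sigma=I_p$, so $\xi_j=X_j$ and $h_j=\beta_j$. Boldface denotes all $n$ sample values. For $\mathbf x\in\mathbb R^n$, put
$$\Lambda_j(\mathbf x)=\sum_i\log g_{ij}(x_i),$$
where $g_{ij}$ is the density $g_j$ for observation $i$. It depends only on $(Y_i,Z_i-\beta_jX_{ij})$. Moving row $j$ to an inactive position $l$ multiplies the likelihood by $\exp\{\Lambda_j(\mathbf X_l)-\Lambda_j(\mathbf X_j)\}$.

**Lemma C.1.** *Let $j=j_p\in\mathcal A$ satisfy $h=\beta_j\to0$ and $n\lambda_j\le8\log p$. Let $a,a'\in[-1,1]$, possibly depending on $p$. There is a law $Q$ of $(Y,Z,\xi,\xi')$ with the following properties.*

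- *The pair $(Y,Z)$ has its true law.*
- *Given $(Y,Z)$, $\xi$ has a density $t$ relative to the true conditional law of $X_j$. If $a=0$, then $t=1$.*
- *Given $(Y,Z,\xi)$, $\xi'$ has a density $t^*$ relative to $\gamma$.*

*For $n$ draws from $Q$, with $\xi$ in the role of $X_j$, the following hold up to errors $o_P(\log p)$:*
$$\Lambda_j(\boldsymbol\xi)=(\tfrac12-a)n\lambda_j,\qquad\Lambda_j(\boldsymbol\xi')=(\tfrac12-a')n\lambda_j,$$
$$\sum_i\log t_i=\tfrac12a^2n\lambda_j,\qquad\sum_i\log t_i^*=\tfrac12(1-a')^2n\lambda_j.$$

**Proof.** Write $\lambda=\lambda_j\asymp|h|^2$. Start from the true law, with $\xi=X_j$ and $W=Z-h\xi$. Let $\xi'$ be a conditionally independent copy of $\xi$ given $(Y,W)$. Plain expectations refer to this law. The variable $\zeta=(\xi-h^\top Z)/\sqrt{1-|h|^2}$ is standard normal and independent of $(Y,Z)$.

Choose $\psi_p\to\psi$ in $L^2$, bounded by $M$ and $M$-Lipschitz in $z$, where $M\to\infty$ and $M^2|h|\to0$. Put $u=h^\top\psi_p(Y,W)$ and $\bar u=h^\top\psi_p(Y,Z)$. Then $E(h^\top\psi-u)^2=o(\lambda)$. Define $\rho$ by
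$$\log g_j(x)=ux-u^2/2+\rho(x).$$
By (A.2), $0\le E\rho(\xi)=o(\lambda)$. Also $Ee^{-\rho(\xi)}\le1$. Since $e^{-x}-1+x\ge\frac13\min(|x|,x^2)$,
$$E\min\{|\rho(\xi)|,\rho(\xi)^2\}=o(\lambda). \tag{C.1}$$

Let $\chi$ be the identity clipped at $\pm M$. Define
$$t=1-a\bar u\chi(\zeta),\qquad t'=1-a'u[\chi(\xi')-E\{\chi(\xi')\mid Y,W\}].$$
Both tend to one uniformly. Let $Q$ have density $tt'$ relative to the starting law. The three listed properties then hold with $t^*=g_j(\xi')t'$.

We next compute moments. The differences $u\xi-\bar u\zeta$ and $u\chi(\xi)-\bar u\chi(\zeta)$ are $O(M|h|^2)$ in $L^2$. By independence, $\bar u\{\chi(\zeta)-\zeta\}=o(|h|)$ in $L^2$. Pinsker's inequality and (A.2) bound the $L^2$ norm of $E\{\chi(\xi')\mid Y,W\}$ by $M\sqrt\lambda$. Consequently,
$$t-1=-au\xi+o(|h|),\qquad t'-1=-a'u\xi'+o(|h|)\qquad\text{in }L^2.$$
By (A.1) and the same approximations,
$$Eu^2\sim E(u\xi)\sim E(u\xi)^2\sim\lambda,\qquad 0\le E(u^2\xi\xi')\le M^2|h|^2\lambda=o(\lambda).$$

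It follows that, up to $o(\lambda)$, the $Q$-means of $u\xi-u^2/2$, $u\xi'-u^2/2$, $\log t$ and $\log t'$ are respectively
$$(\tfrac12-a)\lambda,\qquad(\tfrac12-a')\lambda,\qquad\tfrac12a^2\lambda,\qquad\tfrac12a'^2\lambda.$$
Their variances are $O(\lambda)$, so Chebyshev's inequality controls their sums to within $o_P(\log p)$.

It remains to treat $\rho(\xi)$ and $\rho(\xi')$. By (C.1), the part with $|\rho|>1$ has $L^1$ norm $o(\lambda)$ under both laws. The part with $|\rho|\le1$ has mean and second moment $o(\lambda)$ under the starting law. Its mean under $Q$ is also $o(\lambda)$, by Cauchy–Schwarz and $\|tt'-1\|_{L^2}=O(\sqrt\lambda)$. Both parts therefore sum to $o_P(\log p)$. The last formula of the lemma follows from $\log t^*=\log g_j(\xi')+\log t'$. ∎

**Proof of Theorem 2.** A selector may ignore observations, so we may take $n=\lfloor(1-\epsilon)n^\star\rfloor\ge cs\log p$. It suffices to show that every subsequence has a further subsequence on which the average success probability tends to zero.

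For $D\subseteq\mathcal A$, let $i_D$ be the log-likelihood ratio of the law of $Y$ given $X$ to its law given $X_{-D}$. Reveal the positions of the active rows outside $D$. Under the reference law that generates $Y$ from those variables alone, the data are independent of the positions of $D$. A change of measure bounds the success probability, for every $x$, by
$$P\Big(\sum_{i\le n}i_{D,i}>x\Big)+e^x\binom{p-s+|D|}{|D|}^{-1}. \tag{C.2}$$
By (A1), the logarithm of the binomial coefficient is $\{1+o(1)\}L(|D|)$.

*Case 1: along a subsequence, some $D$ has $I_D\ge c$ and $nI_D\le(1-\epsilon/2)L(|D|)$.*

A log-likelihood ratio falls below $-x$ with probability at most $e^{-x}$ under its numerator. Moreover, $i_D$ is the information density of $(Y,Z)$, a fixed integrable variable, minus that of $(Y,X_{-D})$. Hence the variables $i_D$ are uniformly integrable, and $\sum_ii_{D,i}=nI_D+o_P(n)$. Since $n=O(L(|D|))$, the bound (C.2) tends to zero for $x=(1-\epsilon/4)L(|D|)$.

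*Case 2: along a subsequence, some $j\in\mathcal A$ has $n\lambda_j\le(2-\epsilon)\log p$.*

If $\beta_j\not\to0$, then Lemma 2(iii) and $I_{\{j\}}\le\lambda_j/2$ lead to Case 1. Otherwise, Lemma C.1 with $a=0$ gives
$$\sum_ii_{\{j\},i}=\Lambda_j(\mathbf X_j)\le\{1-\epsilon/2+o_P(1)\}\log p.$$
Apply (C.2) with $x=(1-\epsilon/4)\log p$.

*Case 3: neither case occurs.*

Suppose first that $n^\star=n_1$ infinitely often. The maximizing set $D$ then has $I_D\to0$, because Case 1 is excluded. Lemma 2(iii), (A.4) and $J_m\to J$ give
$$nI_D\ge\{1-\epsilon/2-o(1)\}|D|\log p,$$
because Case 2 is excluded. This contradicts $nI_D\le(1-\epsilon)L(|D|)$. Hence $n^\star=n_2(J)$ eventually.

Let $k$ attain $n_2(J)$, and let $K$ consist of $k$ active variables with the smallest $\lambda_j$. For $j\in K$,
$$(2-\epsilon)\log p<n\lambda_j\le2(1-\epsilon)(\sqrt{\log p}+\sqrt{\log k})^2.$$
Thus $\log k\ge c\log p$, so $s\to\infty$. Also $\max_{j\in K}\lambda_j\le8\log p/n\le C/s\to0$.

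Apply Lemma C.1 with
$$a=\frac{\sqrt{\log k}}{\sqrt{\log p}+\sqrt{\log k}},\qquad a'=a-\eta,$$
where $\eta>0$ is fixed and $(1+2\eta)^2(1-\epsilon)\le1-\epsilon/2$. The lemma holds along every sequence of indices, and hence uniformly over $K$. With $Q$-probability tending to one,
$$\Lambda_j(\boldsymbol\xi')>\Lambda_j(\boldsymbol\xi),\qquad\prod_it_i\le k^{1-\epsilon/2},\qquad\prod_it_i^*\le p^{1-\epsilon/3}.$$

Define the event
$$B_j=\Big\{\gamma\{\mathbf x:\Lambda_j(\mathbf x)>\Lambda_j(\mathbf X_j)\}\ge\tfrac12p^{-1+\epsilon/3}\Big\},$$
which depends only on $(\mathbf Y,\mathbf Z,\mathbf X_j)$. The first and third inequalities give $Q(B_j)\to1$. The law $Q$ preserves the marginal of $(\mathbf Y,\mathbf Z)$. The second inequality therefore gives $P(B_j\mid\mathbf Y,\mathbf Z)\ge\frac12k^{-1+\epsilon/2}$ with $P$-probability tending to one. By Markov's inequality, this holds for at least half of $K$ with probability tending to one. Hence
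$$\sum_{j\in K}P(B_j\mid\mathbf Y,\mathbf Z)\to\infty\quad\text{in probability}. \tag{C.3}$$

Given $(\mathbf Y,\mathbf Z)$, the standardized columns indexed by $K$ form a Gaussian array with independent rows. The correlation matrix $R$ of a row is a rescaled submatrix of $I_p-\beta\beta^\top$, so $\|R\|\le2$ eventually. By Schur's inequality, every entrywise power of $R$ also has norm at most two. Expanding each indicator in Hermite polynomials gives
$$\mathrm{Var}\Big(\sum_{j\in K}1_{B_j}\,\Big|\,\mathbf Y,\mathbf Z\Big)\le2\sum_{j\in K}P(B_j\mid\mathbf Y,\mathbf Z).$$
By (C.3), some $B_j$ occurs with probability tending to one.

The $p-s$ inactive columns are i.i.d. with law $\gamma$ and are independent of $(\mathbf Y,\mathbf X_{\mathcal A})$. So, for each fixed $N$, with probability tending to one there are at least $N$ exchanges of an active and an inactive position that increase the likelihood.

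Finally, fix the data and any randomness of the selector. Consider the permutations $\pi$ for which $\pi(\mathcal A)=\widetilde{\mathcal A}$ and at least $N$ such exchanges exist. An exchanged permutation $\pi'$ determines $\pi$, because the exchanged positions form the symmetric difference of $\pi'(\mathcal A)$ and $\widetilde{\mathcal A}$. These permutations $\pi$ therefore have posterior mass at most $1/N$ under the uniform prior. The average success probability is at most $1/N+o(1)$, and $N$ is arbitrary. ∎

## D Proofs of the corollaries

**Proof of Corollary 1.** Here $I(Y;Z)<\infty$, so $n_1\ge cs\log p$.

(i) Suppose the maximizing set in $n_1$ had $I_D\to0$ along a subsequence. Then Lemma 2(iii), (A.4) and Lemma 1(iii) would give $n_1=o(s\log p)$, a contradiction. Hence Case 1 of Section C applies, and it does not use (A3).

(ii) By Lemma 1(iii) and the bound on the rows, we can fix $m_0$ with $\alpha n\ge2n_2(J_{m_0})$. Lemmas B.1 and B.2 apply to the larger subsample. Conditionally on it, the reductions $\widehat W_j$ are nonrandom. Lemma B.3 on the reserved subsample then gives $\mathcal W\subseteq\mathcal T$ directly. The rest of the proof of Theorem 1 is unchanged. ∎

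**Proof of Corollary 2.** Under (A3), $n_2(J)=2s(\sqrt{\log p}+\sqrt{\log s})^2/J$. Taking $D=\mathcal A$ shows that $n_1$ is asymptotically at least the first term.

Number the active variables $1,\dots,s$. By independence and symmetry, $I(Y;X_r\mid X_1,\dots,X_{r-1})$ is nondecreasing in $r$. The chain rule gives $I_D\ge(|D|/s)I(Y;Z)$. For fixed $\delta>0$, sets with $|D|\ge\delta s$ thus contribute at most $\{1-\vartheta+o(1)\}s\log p/I(Y;Z)$ to $n_1$.

Given $\eta>0$ and a large $m_0$, choose $\delta$ small. By (A.4), the remaining sets contribute at most $(2+\eta)s\log(ep)/J_{m_0}$. Now let $\eta\to0$ and $m_0\to\infty$, and apply Lemma 1(ii) or (iii). ∎

**Proof of Corollary 3.** Condition on the pilot and rotate it so that $\|\widetilde\beta-\beta\|_F=o_P(1)$. Inactive variables are excluded as in Theorem 1. Take $c_p=(\log p/n)^{1/4}$. Lemmas 1(ii) and B.3 give $\mathcal W\subseteq\mathcal T$ with probability tending to one.

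By coverage and martingale convergence, $\mathrm{Cov}\{E(Z\mid[Y]_{m_1})\}\succ0$ for some fixed $m_1$. Normalize $h_j^\top E(Z\mid[Y]_{m_1})$ to have unit second moment. These functions are uniformly bounded, lie in the regression space, and have covariance at least $c|h_j|$ with $\xi_j$. Sub-Gaussian concentration gives, with probability tending to one,
$$T_j\ge c\sqrt n|h_j|-C\sqrt{\log p}\qquad\text{for all }j\in\mathcal A.$$
This exceeds the threshold of Step 3 whenever $|h_j|>c_p$. ∎
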